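\documentclass[12pt]{article}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cS}{\mathcal{S}}
\newenvironment{proof}
    {\par\noindent{\bf Proof:}}{\hfill\rule{4pt}{8pt}\par\medskip}
\newenvironment{result}[1]
    {\par\medskip\noindent{\bf #1}:}{\par\medskip}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\large \bf
One Reduction for Learning from Demonstration (LfD): \\
A Simpler Parameterized Complexity Analysis}

\vspace*{0.15in}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}:
Inferring a small policy from demonstrations is computationally hard, and an
existing policy to start from does not remove the difficulty. Wareham proved
this for five batch and incremental versions of Learning from Demonstration
(LfD), both in general and under many simultaneous restrictions, with a separate
reduction for each version. In this paper, we derive all of these intractability
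results from one short reduction from {\sc Hitting set}. Its correctness rests
on the fact that $k$ single-feature transitions cannot mention $k+1$ features.
The reduction needs only one action, and it gives $NP$-hardness with at most
three features per state. We also recover the accompanying inapproximability
and fixed-parameter tractability results.
\end{quote}

\section{Introduction}
\label{SectIntro}

A learner that is taught by example must condense what it has been shown into a
compact rule for acting. In learning from demonstration (LfD), this rule is
called a policy. It may be built from scratch (batch learning) or obtained by
editing an old policy when a new demonstration arrives (incremental learning).
The new demonstration may be positive or negative, and the earlier
demonstrations may have been kept or discarded. There are thus five problems in
all.

The main theorem of Wareham \cite{War22} says that, under standard conjectures,
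none of the five is solvable in polynomial time (his Result A) and none is
fixed-parameter tractable under any of four combinations of restrictions (his
Results E--I). His proof, the only earlier one known to us, gives five
reductions from {\sc Dominating set}, verifies each in both directions, and then
specializes each to planar graphs of degree at most three.

Here we prove the theorem with one construction and one verification. We replace
each set $S$ that is to be hit by the $k+1$ states $S \cup \{y\}$, where $y$
ranges over $k+1$ new features. The new features provide an old policy that fits
all of these states. However, a policy with only $k$ single-feature transitions
misses some new feature, and so it must hit every $S$. This argument does not
depend on the type of the new demonstration, on how the old policy is edited, or
on whether there is an old policy at all.

The ingredients have earlier sources. The link between small consistent
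hypotheses and set covers goes back at least to Haussler \cite{Hau88}. From
\cite{War22} we take the use of single-feature triggers, the idea of adding a
new feature to the states so that an old policy is easy to write down, and the
idea of storing the instance in the old policy when there is no history. That
$k$ elements can hit a sunflower with $k+1$ petals only by hitting its core is
the standard observation behind kernels for {\sc Hitting set}
\cite[Section 9.1]{FG06}; we use it to expand an instance rather than to shrink
one. Planting an unhelpful old solution is a familiar device in reoptimization
\cite[Section 3]{BB+18}, and related hardness results for dynamic covering
problems appear in \cite{ABF20,JMS25}. Our contribution is to combine these
ideas so that the five problems no longer need separate arguments.

Section \ref{SectPCA} lists the standard facts that we use. Section
\ref{SectForm} defines the problems, Section \ref{SectPoly} gives the reduction,
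and Section \ref{SectPrm} gives the parameterized results. We compare the two
proofs in Section \ref{SectDisc} and conclude in Section \ref{SectConc}. Results
carry the same letters as in \cite{War22}, but nothing proved there is assumed.

\section{Parameterized Complexity Analysis}
\label{SectPCA}

A problem is \emph{fixed-parameter (fp-)tractable} relative to a set $K$ of
parameters if inputs of size $n$ can be solved in time $g(K)n^{O(1)}$ for some
function $g$. For a search problem {\bf X}, we write {\bf X}$_D$ for the problem
of deciding whether a solution exists. An algorithm for {\bf X} also solves
{\bf X}$_D$, so there are two ways to rule out fp-tractability:

\begin{itemize}
\item If {\bf X}$_D$ is $W[2]$-hard relative to $K$, then fp-tractability of
      {\bf X} implies $FPT = W[2]$ and hence $FPT = W[1]$.
\item If {\bf X}$_D$ is $NP$-hard when all parameters in $K$ are bounded by
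      constants, then fp-tractability of {\bf X} implies $P = NP$, because
      $g(K)$ is bounded on those instances.
\end{itemize}

\noindent
Our reduction starts from the following problem.

\medskip
\noindent
{\sc Hitting set} \\
{\em Input}: A finite set $U$, a non-empty family $\cS$ of non-empty subsets of
$U$, and an integer $k$ with $1 \leq k \leq |U|$. \\
{\em Question}: Is there a set $H \subseteq U$ with $|H| \leq k$ that meets
every member of $\cS$?

\medskip
\noindent
The main theorem needs only two textbook facts. {\sc Hitting set} is $W[2]$-hard
relative to $k$ \cite[Chapter 13]{CF+15}. It is also $NP$-hard when every member
of $\cS$ has two elements, as it is then {\sc Vertex cover}
\cite[Problem GT1]{GJ79}.

\section{Case Study: Learning from Demonstration}

\subsection{Formalizing LfD}
\label{SectForm}

We work in the model of \cite{War22}. Given finite sets $F$ of features and $A$
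of actions, its entities are as follows.

\begin{itemize}
\item {\em States and demonstrations}: A state is a subset of $F$. A
      demonstration has a type, $pos$ or $neg$, and a non-empty sequence of
      pairs $(s,a)$ in which $s$ is a state and $a \in A$.
\item {\em Policies}: A transition is a pair $(T,a)$ with trigger
      $\emptyset \neq T \subseteq F$ and action $a \in A$.\footnote{Triggers are
      implicitly non-empty in \cite{War22}, which counts $2^{|F|}-1$ of them.
      Otherwise the single transition $(\emptyset,a)$ would fit every set of
      positive demonstrations over one action.} A policy $q$ is a set of
      transitions. The set of actions that it produces on a state $s$ is
      \[ q(s) = \{a : (T,a) \in q \mbox{ for some } T \subseteq s\}. \]
\item {\em Changes}: To derive a policy from $p$, each transition of $p$ is
      either deleted or retained. A deletion counts as one change, as does
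      replacing the trigger or the action of a retained transition. Transitions
      cannot be added.
\end{itemize}

\noindent
Policies are judged by the following properties.

\begin{itemize}
\item {\em Validity}: $q$ is valid for a set $D$ of demonstrations if
      $|q(s)| \leq 1$ for every state $s$ occurring in $D$.
\item {\em Consistency with demonstrations}: $q$ is consistent with $D$ if
      $q(s) = \{a\}$ for every pair $(s,a)$ in a positive member of $D$, and
      $a \notin q(s)$ for every pair $(s,a)$ in a negative member.
\item {\em Consistency with a policy}: $q$ is consistent with $p$ modulo a
      demonstration $d$ if
      \begin{enumerate}
      \item $q(s) = p(s)$ for every trigger $s$ of $p$ that is not a subset of a
            state of $d$;\footnote{It does not matter below whether this is read
            as ``of any state'' or ``of some state''. In our reduction $d$ has
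            one pair, and our algorithm works under both readings.} and
      \item for every pair $(s,a)$ in $d$, we have $q(s) = \{a\}$ if $d$ is
            positive, and we have $q(s) = \emptyset$ or $q(s) = p(s) = \{a'\}$
            with $a' \neq a$ if $d$ is negative.
      \end{enumerate}
\end{itemize}

Each problem below receives $F$, $A$ and positive integers $t$ and $f_t$ in
addition to the inputs listed. Call a policy \emph{small} if it has at most $t$
transitions and each of its triggers has at most $f_t$ features. The output is
$\bot$ when the requested policy does not exist.

\medskip
\noindent
{\sc Batch LfD} (LfDBat) \\
{\em Input}: A set $D$ of demonstrations. \\
{\em Output}: A small policy that is valid for and consistent with $D$.

\medskip
\noindent
{\sc Incremental LfD with history} (LfDIncHist) \\
{\em Input}: A set $D$ of demonstrations, a policy $p$ valid for and consistent
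with $D$, a demonstration $d_{new} \notin D$, and a positive integer $c$. \\
{\em Output}: A small policy, derivable from $p$ by at most $c$ changes, that is
valid for and consistent with $D \cup \{d_{new}\}$.

\medskip
\noindent
{\sc Incremental LfD without history} (LfDIncNoHist) \\
{\em Input}: A policy $p$, a demonstration $d_{new}$, and a positive integer
$c$. \\
{\em Output}: A small policy, derivable from $p$ by at most $c$ changes, that is
consistent with $p$ modulo $d_{new}$.

\medskip
\noindent
Each incremental problem has two versions, with superscript $pos$ or $neg$
according to the type of $d_{new}$. These four versions and LfDBat are the
\emph{five LfD problems}.

\subsection{All Five Problems are Polynomial-time Intractable}
\label{SectPoly}

Let $\la U, \cS, k \ra$ be an instance of {\sc Hitting set}, and let $Y$ be a
set of more than $k$ new features. We take $|Y| = k+1$ unless stated otherwise.
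Fix any $S_0 \in \cS$ and $y_0 \in Y$, and put
\[ E = \{S \cup \{y\} : S \in \cS,\ y \in Y\}. \]
Each of the five problems takes the inputs that it needs from this list:

\begin{itemize}
\item $F = U \cup Y$, $A = \{a\}$, $t = k$ and $f_t = 1$.
\item $D$ consists of the pairs $(s,a)$ with $s \in E$, grouped into positive
      demonstrations in any way.
\item $d_{new}$ is $(pos, \la (S_0,a) \ra)$ or $(neg, \la (\{y_0\},a) \ra)$.
\item $p = \{(\{y\},a) : y \in Y\}$ with history and $p = \{(s,a) : s \in E\}$
      without. In both cases $c = |p|$.
\end{itemize}

\noindent
Every state in $E$ meets both $U$ and $Y$, while the state of $d_{new}$ meets
only one of them. Hence
\begin{equation}
\mbox{no state in $E$ is a subset of the state of $d_{new}$.}
\label{EqSep}
\end{equation}
The inputs with history are legal: $d_{new} \notin D$ by (\ref{EqSep}), and
$p(s) = \{a\}$ for all $s \in E$.

\begin{lemma}
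Each of the five constructed instances has a solution if and only if $\cS$ has a
hitting set of size at most $k$.
\label{LemRed}
\end{lemma}

\begin{proof}
Let $H \subseteq U$ be a hitting set with $|H| \leq k$. The small policy
$q = \{(\{h\},a) : h \in H\}$ produces exactly $a$ on every state in $E$ and on
$S_0$, and it produces nothing on $\{y_0\}$. It therefore meets the validity and
consistency requirements of all five problems. As $|p| \geq |Y| \geq |H|$, we
can derive $q$ from $p$ by replacing the triggers of $|H|$ transitions and
deleting the others. This takes $|p| = c$ changes.

Conversely, let $q$ be a solution. Then $q$ produces $a$ on every state in $E$,
either by consistency with $D$ or, in view of (\ref{EqSep}), by consistency with
$p$ modulo $d_{new}$. The triggers of $q$ are singletons, so their union $H$ has
at most $k$ elements and meets every state in $E$. As $|Y| > k$, there is some
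$y \in Y \setminus H$. For each $S \in \cS$, the set $H$ meets $S \cup \{y\}$
and hence meets $S$. Thus $H \cap U$ is a hitting set of size at most $k$.
\end{proof}

\begin{result}{Result A}
The decision versions of all five LfD problems are $NP$-hard. Hence, a
polynomial-time algorithm for any of the five implies $P = NP$.
\end{result}

\begin{proof}
The construction takes polynomial time, since $|E| = (k+1)|\cS|$ and
$k \leq |U|$. It is correct by Lemma \ref{LemRed}.
\end{proof}

\subsubsection{All Five Problems are Also Inapproximable}

The approximation results of \cite{War22} lie outside the main theorem, but they
follow from the same construction. As in that paper, two further known facts are
needed. Unless $P = NP$,

\begin{enumerate}
\item[(i)] no $NP$-hard set has a polynomial-time algorithm that errs on only
      polynomially many inputs of each length (a consequence of a theorem of
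      Ogiwara and Watanabe; see \cite[Corollary 2.2]{HW12}); and
\item[(ii)] no polynomial-time algorithm approximates minimum set cover within a
      constant factor \cite{BG+93}. Exchanging the roles of sets and elements
      gives the same statement for minimum hitting set.
\end{enumerate}

\begin{result}{Results B--D}
For any of the five LfD problems {\bf X}, each of the following implies
$P = NP$:
\begin{description}
\item[B)] {\bf X} has a polynomial-time algorithm that errs on only polynomially
      many inputs of each length.
\item[C)] $P = BPP$ and {\bf X} has a probabilistic polynomial-time algorithm
      that is correct with probability at least $2/3$.
\item[D)] The version of {\bf X} that drops the bound $t$ and minimizes the
      number of transitions can be approximated in polynomial time within a
      constant factor $\rho$.
\end{description}
\end{result}

\begin{proof}
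In B and C, the algorithm yields one of the same kind for {\bf X}$_D$, which is
$NP$-hard by Result A. In B we apply (i), and in C we have
{\bf X}$_D \in BPP = P$.

For D, take $|Y| = |U|+1$. The construction then depends on $k$ only through
$t$, and Lemma \ref{LemRed} applies for all $1 \leq k \leq |U|$. If $\tau$ is
the minimum size of a hitting set, the algorithm therefore returns a policy $q$
with $|q| \leq \rho\tau$. If $|q| \leq |U|$, the second half of the proof of
Lemma \ref{LemRed} extracts a hitting set of size at most $|q|$. Otherwise $U$
is such a hitting set. Now apply (ii).
\end{proof}

\subsection{Which Restrictions Make LfD Tractable?}
\label{SectPrm}

The parameters under consideration are listed in Table \ref{TabPrm}. We first
complete the main theorem by reading off their values in the construction.

\begin{table}[ht]
\centering
\begin{tabular}{| c || l |}
\hline
Parameter & Meaning \\
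\hline\hline
$|F|$, $|A|$ & numbers of features and of actions \\
\hline\hline
$\#d$ & number of demonstrations \\
\hline
$|d|$ & largest number of pairs in a demonstration \\
\hline
$f_{eap}$ & largest size of a state in a demonstration \\
\hline\hline
$t$, $f_t$ & bounds on policy size and on trigger size \\
\hline
$c$ & bound on the number of changes \\
\hline
\end{tabular}
\caption{Parameters of the LfD problems. The demonstration $d_{new}$, when
present, is counted in $\#d$, $|d|$ and $f_{eap}$.}
\label{TabPrm}
\end{table}

\begin{result}{Results E--I}
Let {\bf X} be any of the five LfD problems. Put $\delta = 2$ and $K = \{t,c\}$
if {\bf X} is a version of LfDIncHist, and put $\delta = 1$ and $K = \{t\}$
otherwise. Even when $|A| = f_t = 1$, {\bf X} is fp-intractable relative to
\begin{description}
\item[a)] $\{|A|, \#d, f_t\} \cup K$ with $\#d = \delta$ (unless $FPT = W[1]$);
\item[b)] $\{|A|, |d|, f_t\} \cup K$ with $|d| = 1$ (unless $FPT = W[1]$);
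\item[c)] $\{|A|, \#d, f_{eap}, f_t\}$ with $\#d = \delta$ and $f_{eap} \leq 3$
      (unless $P = NP$);
\item[d)] $\{|A|, |d|, f_{eap}, f_t\}$ with $|d| = 1$ and $f_{eap} \leq 3$
      (unless $P = NP$).
\end{description}
\end{result}

\begin{proof}
The instances in Lemma \ref{LemRed} have $|A| = f_t = 1$. Putting all pairs of
$D$ into one demonstration gives $\#d = \delta$, and giving each pair its own
demonstration gives $|d| = 1$. (Without history, $d_{new}$ is the only
demonstration and both equalities hold.) We have $t = k$ and, with history,
$c = k+1$. So {\bf X}$_D$ is $W[2]$-hard in (a) and (b). If every member of
$\cS$ has two elements, then $f_{eap} \leq 3$. So {\bf X}$_D$ is $NP$-hard in
(c) and (d).
\end{proof}

It remains to recover the two tractability results of \cite{War22}. Both follow
from a dynamic program over subsets, of the kind commonly used for set cover
\cite[Section 6.1]{CF+15}. The \emph{test states} of an instance are the states
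in its demonstrations together with, for LfDIncNoHist only, the triggers of $p$.

\begin{lemma}
An instance of any of the five LfD problems that has size $n$ and $\sigma$ test
states, each with at most $w$ features, can be solved in time
$2^{O(\sigma|A| + w)}n^{O(1)}$.
\label{LemAlg}
\end{lemma}

\begin{proof}
Let the \emph{behaviour} of a policy $q$ be the set of pairs $(s,a)$ such that
$s$ is a test state and $a \in q(s)$. There are at most $2^{\sigma|A|}$
behaviours. The behaviour of $q$ is the union of those of its transitions, and
the required validity and consistency can be checked from it in polynomial time.
Let $L$ be the set of transitions whose trigger is a subset of a test state.
Then $|L| \leq \sigma 2^w |A|$, and transitions outside $L$ contribute nothing
to a behaviour.

Consider an incremental problem. It never helps to change a transition into one
outside $L$ or into a copy of another retained transition, because deleting it
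instead costs no more and gives the same behaviour. So each transition of $p$
has at most $|L|+2$ options: delete it, keep it unchanged, or turn it into a
member of $L$. Discard the options that leave a trigger with more than $f_t$
features. Starting from $(\emptyset,0,0)$, process the transitions of $p$ one at
a time and maintain all attainable triples
\[ (\mbox{behaviour},\ \mbox{number of transitions retained},\
    \mbox{number of changes}), \]
with one partial policy attaining each. A triple and an option determine the
next triple, and there are at most $2^{\sigma|A|}(|p|+1)(2|p|+1)$ triples at any
step. At the end, return a policy whose triple has an acceptable behaviour, at
most $t$ transitions and at most $c$ changes, or $\bot$ if there is none.

If an instance of LfDBat has a solution, then it has one that is a subset of
$L$. We can thus run the same procedure with $p = L$ and $c = |L|$.
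\end{proof}

\begin{result}{Results J and K}
All five LfD problems are fp-tractable relative to $\{|F|,|A|\}$. LfDBat and
both versions of LfDIncHist are also fp-tractable relative to
$\{|A|, \#d, |d|, f_{eap}\}$.
\end{result}

\begin{proof}
Apply Lemma \ref{LemAlg}, with $\sigma \leq 2^{|F|}$ and $w = |F|$ in the first
case, and with $\sigma \leq \#d \cdot |d|$ and $w = f_{eap}$ in the second.
\end{proof}

\section{Discussion}
\label{SectDisc}

Where does the saving come from? In the reductions with history in \cite{War22},
one added feature occurs in every state of $D$. That feature gives a trivial
solution, which $d_{new}$ must then destroy. A negative demonstration does this
directly, but the positive case uses a second action, a second added feature and
shifted budgets. The old policy also needs filler transitions, since changes
cannot create any. The set $Y$ replaces all of these devices. It fits the
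history, it supplies enough transitions to edit, and it is too large to be a
solution. The converse in Lemma \ref{LemRed} therefore never uses the demand made
by $d_{new}$ or the bound $c$, which is why this one lemma can replace Lemmas
6--16 of \cite{War22}.

The old policy in our construction has more than $t$ transitions, as the problem
definitions allow. With history, hardness persists even if $p$ must itself be
small. Take $|Y| = k$, so that $|p| = c = t$. The only step of Lemma
\ref{LemRed} that changes is the choice of $y \in Y \setminus H$. A negative
$d_{new}$ forces $y_0 \notin H$. A positive one forces $H$ to meet $S_0$, so
that $|H \cap Y| < k$.

Some parts of Results E--I are stated in \cite{War22} with the larger constants
$|A| = 2$, $|d| = 2$ or $f_{eap} = 4$. If these exact values are wanted, add an
unused action, repeat a pair within a demonstration, or pad the state of
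$d_{new}$ with features outside $U \cup Y$. (For LfDBat, add to $D$ a positive
pair whose state is $S_0$ padded in this way.) None of this affects
(\ref{EqSep}) or the proof of Lemma \ref{LemRed}.

Our proofs also settle two details in the original arguments. The states built
in Lemmas 10 and 12 of \cite{War22} contain a closed neighbourhood and the added
feature, so they can have five features rather than the stated four. Our bound
of three shows that the stated results are nonetheless true. Also, the original
proof of Result K takes every feature of $p$ to occur in a demonstration, and
Lemma \ref{LemAlg} does not need this assumption.

\section{Conclusions}
\label{SectConc}

We have derived all of the intractability results of \cite{War22}, with the same
or smaller parameter values, from one reduction whose correctness is a
pigeonhole argument. One dynamic program gives the tractability results. Like
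the original reductions, ours does not bound $c$ in terms of $k$ when there is
no history, because the whole instance is then stored in the old policy. The
effect of restricting $c$ in that setting is a natural subject for further
work.

\end{document}
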